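# Converse inequalities for independent random vectors under sublinear expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, by using convex duality, we prove a converse of the Li–Hu inequality for independent square integrable random vectors in $\mathbb R^d$ under a regular sublinear expectation. For identically distributed vectors with lower variance $\underline\sigma^2>0$ and a mean set of circumradius $R>0$, the upper expected distance from the sample mean to the mean set is at least $(1-o(1))\underline\sigma^2\log n/(2Rn)$. For $d\ge2$, an example attains this bound even in mean square, so the Li–Hu rate $1/n$ can drop to $(\log n/n)^2$ but no further. Without identical distribution, we obtain a lower bound for every $n$ whose constant has the optimal order $1/d$.

## 1 Introduction

Let $\{X_k\}$ be independent square integrable random vectors in $\mathbb R^d$ under a regular sublinear expectation $\hat{\mathbb E}=\max_{P\in\mathcal P}E_P$. Set
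$$S_n=\sum_{k=1}^nX_k,\qquad \Theta_k=\{E_P[X_k]:P\in\mathcal P\},\qquad \Theta=\frac1n\sum_{k=1}^n\Theta_k,$$
and let $\rho_K$ be the Euclidean distance to a set $K$. Fang et al. [5] bounded $\hat{\mathbb E}[\rho_\Theta^2(S_n/n)]$ by $C/n$ for identically distributed vectors whose mean set is a polytope (see also [6]). Li and Hu [10] removed both assumptions and proved
$$\hat{\mathbb E}\Big[\rho_\Theta^2\Big(\frac{S_n}n\Big)\Big]\le\frac1n\max_{k\le n}\inf_{\theta\in\Theta_k}\hat{\mathbb E}[|X_k-\theta|^2].\tag{1.1}$$
Seyoum [14] gave exponential versions of (1.1) and a tail lower bound for one scalar model. If $\hat{\mathbb E}$ is linear and the $X_k$ are identically distributed, then (1.1) is an equality. At the other extreme, its left side vanishes for maximally distributed vectors.

In this paper, we ask how small the left side can be when the lower variances
$$\underline\sigma_k^2=\min_{P\in\mathcal P}E_P[|X_k-E_P[X_k]|^2]$$
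are positive. Let $R_k$ be the circumradius of $\Theta_k$, that is, the least radius of a ball containing it.

Suppose first that the $X_k$ are identically distributed, with $\underline\sigma_k=\underline\sigma>0$ and $R_k=R$. For a polytope, the order $1/n$ in (1.1) is exact (Remark 3.8). For the general convex sets admitted in [10], it need not be. With no regularity assumption on $\Theta$, we prove
$$\liminf_{n\to\infty}\frac n{\log n}\hat{\mathbb E}\Big[\rho_\Theta\Big(\frac{S_n}n\Big)\Big]\ge\frac{\underline\sigma^2\kappa(\Theta)}2\ge\frac{\underline\sigma^2}{2R},\tag{1.2}$$
where $\kappa(\Theta)$ is a curvature defined in (2.3). For $d\ge2$ and $R>0$, there is an example with
$$\hat{\mathbb E}\Big[\rho_\Theta^2\Big(\frac{S_n}n\Big)\Big]\le\Big(\frac{\underline\sigma^2(\log n+3)}{2Rn}\Big)^2\quad\text{for all }n.$$
For $d\ge2$, the first bound in (1.2) is also attained for every smooth, positively curved $\Theta$.

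For general independent vectors, set $L_k=R_1+\dots+R_k$ and let $\Delta_n$ be the positive solution of
$$\Delta_n=\sum_{k=1}^n\frac{\underline\sigma_k^2}{\Delta_n+L_k},\tag{1.3}$$
with $\Delta_n=0$ if all $\underline\sigma_k$ vanish. We prove the following converse of (1.1):
$$\hat{\mathbb E}\Big[\rho_\Theta^2\Big(\frac{S_n}n\Big)\Big]\ge\Big(\frac{\Delta_n}{2(d+1)n}\Big)^2.\tag{1.4}$$
Without mean uncertainty, $\Delta_n^2=\sum_k\underline\sigma_k^2$. For constant positive $R_k=R$ and $\underline\sigma_k=\underline\sigma$, comparison with an integral gives $\Delta_n\sim(\underline\sigma^2/R)\log n$. We show that $1/(2(d+1))$ cannot be replaced by any number larger than $13/d$. In particular, the dimension-free bound (1.2) fails without identical distribution.

The closest earlier results that we know concern repeated games. Perchet and Mannor [12] characterized fast rates in Blackwell approachability, and Shimkin [15] obtained an upper bound of order $\log n/n$ for smooth targets. Huang et al. [8] proved logarithmic regret on curved sets, with an example giving a matching lower bound. Our lower bounds apply to each sequence, whatever its mean sets. We borrow three ideas: conjugation of a value function from De Meyer [3], sliding paraboloids from elliptic regularity theory (see [13]), and tangential steps from [1, 9].

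Section 2 fixes the setting and proves two tools. Section 3 contains the lower bounds and then the examples.

## 2 Preliminaries

We use the framework of [10, 11]. Thus $\Omega$ is a complete separable metric space, and $\hat{\mathbb E}$ is a monotone, constant preserving, subadditive and positively homogeneous functional on its bounded Lipschitz functions. Regularity means that $Y_j\downarrow0$ implies $\hat{\mathbb E}[Y_j]\downarrow0$. The completion under the norm $\hat{\mathbb E}[|\cdot|^p]^{1/p}$ is $L^p(\Omega)$.

**Theorem 2.1** ([2, 7]). *There is a convex, weakly compact set $\mathcal P$ of Borel probability measures such that $\hat{\mathbb E}[Y]=\max_{P\in\mathcal P}E_P[Y]$ for all $Y\in L^1(\Omega)$.*

For $Y\in L^1(\Omega)$, approximation by bounded Lipschitz functions shows that $P\mapsto E_P[Y]$ is continuous and that $\hat{\mathbb E}[(|Y|-N)^+]\to0$ as $N\to\infty$. Hence, for $X_k\in L^2(\Omega;\mathbb R^d)$, the set $\mathcal M_k=\{P\circ X_k^{-1}:P\in\mathcal P\}$ is weakly compact and uniformly square integrable.

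The set $\Theta_k$ is convex and compact, with support function $g_k(p)=\hat{\mathbb E}[\langle p,X_k\rangle]$ (Theorem 3.1 in [10]). Let $\mathcal M_k(p)$ be the nonempty set of laws in $\mathcal M_k$ whose mean $\theta$ satisfies $\langle p,\theta\rangle=g_k(p)$. We write $\operatorname{Var}(\mu)$ for the trace of the covariance matrix of $\mu$, and set
$$K_k=\Theta_1+\dots+\Theta_k,\qquad h_k=g_1+\dots+g_k,\qquad D_n=\hat{\mathbb E}[\rho_{K_n}^2(S_n)]^{1/2},$$
with $K_0=\{0\}$ and $h_0=0$. The left side of (1.1) is $D_n^2/n^2$.

**Definition 2.2.** The sequence $\{X_k\}$ is independent if, for every $k$ and every bounded Lipschitz $\psi$,
$$\hat{\mathbb E}[\psi(X_1,\dots,X_k)]=\hat{\mathbb E}\big[\hat{\mathbb E}[\psi(x,X_k)]_{x=(X_1,\dots,X_{k-1})}\big].$$
It is identically distributed if $\hat{\mathbb E}[\psi(X_k)]$ does not depend on $k$ for bounded Lipschitz $\psi$ on $\mathbb R^d$.

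By truncation, the identity extends to functions with $|\psi(x)-\psi(y)|\le C(1+|x|+|y|)|x-y|$. If the $X_k$ are bounded, it extends to all locally Lipschitz functions. For such a function $\varphi$ on $\mathbb R^d$, the recursion
$$V_n=\varphi,\qquad V_{k-1}(x)=\hat{\mathbb E}[V_k(x+X_k)]\tag{2.1}$$
therefore gives $V_0(0)=\hat{\mathbb E}[\varphi(S_n)]$. Define the conjugates $w_k(p)=\sup_x\{\langle p,x\rangle-V_k(x)\}$.

**Proposition 2.3.** *Let $Y$ and $\eta$ be square integrable random vectors on a classical probability space. If the law of $Y$ is in $\mathcal M_k(p)$ and $E[\eta]=0$, then*
$$w_{k-1}(p)\le E[w_k(p+\eta)]-g_k(p)-E[\langle\eta,Y\rangle].\tag{2.2}$$
*Moreover, $-\hat{\mathbb E}[\varphi(S_n)]\le w_0-h_0\le w_1-h_1\le\dots\le w_n-h_n$.*

**Proof.** For each $x$,
$$V_{k-1}(x)\ge E[V_k(x+Y)]\ge E[\langle p+\eta,x+Y\rangle-w_k(p+\eta)].$$
The right side equals $\langle p,x\rangle+g_k(p)+E[\langle\eta,Y\rangle]-E[w_k(p+\eta)]$, which proves (2.2). For the last assertion, take $\eta=0$ and use $w_0\ge-V_0(0)$. $\square$

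Let $B_r$ be the closed ball of radius $r$ about $0$. For a convex function $w:\mathbb R^d\to\mathbb R$ and $s>0$, let $A_s(w)$ be the set of points $p$ for which some $x$ satisfies
$$w(p+z)\le w(p)+\langle x,z\rangle+\frac{|z|^2}{2s}\quad\text{for all }z.$$
By convexity, $w$ is then differentiable at $p$ and $x=\nabla w(p)$. The sets $A_s(w)$ are closed and decrease with $s$.

**Proposition 2.4.** *Let $b,\beta\ge0$ and $x_0\in\mathbb R^d$. Suppose that $|x-x_0|\le b+\beta|p|$ whenever $x\in\partial w(p)$. Let $r>0$, $M=b+\beta r$ and $sM<r$. Then*
$$\operatorname{vol}(A_s(w)\cap B_r)\ge(1-sM/r)^d\operatorname{vol}(B_r).$$

**Proof.** After subtracting a linear function, we may assume that $x_0=0$. Set $F(p)=p-s\nabla w(p)$ on $A_s(w)$. We show that $F$ is $1$-Lipschitz and that $F(A_s(w)\cap B_r)\supset B_{r-sM}$. This suffices, since a $1$-Lipschitz map does not increase volume.

Let $p,p'\in A_s(w)$ have gradients $x,x'$. For all $z$,
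$$w(p')+\langle x',p+z-p'\rangle\le w(p)+\langle x,z\rangle+\frac{|z|^2}{2s}.$$
Take $z=s(x'-x)$ and add the inequality with $p$ and $p'$ exchanged. This gives $\langle x-x',p-p'\rangle\ge s|x-x'|^2$, and hence $|F(p)-F(p')|\le|p-p'|$.

Now let $|y|\le r-sM$. Since $w(p)\le w(0)+b|p|+\beta|p|^2/2$ and $s\beta<1$, the function $w(p)-|p-y|^2/(2s)$ has a maximum point $p$. Then $p\in A_s(w)$ and $F(p)=y$. Finally, $(1-s\beta)|p|\le|y|+sb\le(1-s\beta)r$, so $p\in B_r$. $\square$

Let $g$ be the support function of a compact convex set $\Theta$. By Alexandrov's theorem [4, Section 6.4], $g$ has a second order Taylor expansion at almost every point. By homogeneity, it has one at almost every unit vector $q$. Let $\Lambda(q)$ be the largest eigenvalue of $\nabla^2g(q)$. With $1/0=\infty$, define
$$\kappa(\Theta)=\operatorname*{ess\,sup}_{|q|=1}\frac1{\Lambda(q)}.\tag{2.3}$$
For $d\ge2$, call $\Theta$ a *smooth body* if $g$ is $C^\infty$ away from $0$ and $\nabla^2g(q)$ is positive definite on $q^\perp$ for every unit vector $q$. In that case, $\kappa(\Theta)$ is the maximum over $\partial\Theta$ of the smallest principal curvature.

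## 3 Main results

We begin with the bound for a fixed sample size.

**Theorem 3.1.** *Let $X_1,\dots,X_n\in L^2(\Omega;\mathbb R^d)$ be independent. Then $D_n\ge\Delta_n/(2(d+1))$, that is, (1.4) holds.*

**Proof.** Fix $r>D_n$ and take $\varphi=\rho_{K_n}^2/2$ in (2.1). Then $w_n(p)=h_n(p)+|p|^2/2$, and Proposition 2.3 gives
$$h_k(p)-\frac{r^2}2\le w_k(p)\le h_k(p)+\frac{|p|^2}2.\tag{3.1}$$
Let $x\in\partial w_k(p)$, $|e|=1$ and $t=|p|+r$. By (3.1) and the sublinearity of $h_k$,
$$\langle x,e\rangle\le\frac{w_k(p+te)-w_k(p)}t\le h_k(e)+\frac{(|p|+t)^2+r^2}{2t}\le h_k(e)+r+2|p|.$$
Since $K_k$ lies in a ball of radius $L_k$, Proposition 2.4 applies to $w_k$ with $b=L_k+r$ and $\beta=2$.

Set $s_k(p)=\sup\{s\in(0,1):p\in A_s(w_k)\}$, with $\sup\emptyset=0$, and put $s^*=r/(L_k+3r)$. Then
$$\frac1{\operatorname{vol}(B_r)}\int_{B_r}s_k(p)\,dp\ge\int_0^{s^*}\Big(1-\frac s{s^*}\Big)^dds=\frac r{(d+1)(L_k+3r)}.\tag{3.2}$$

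If $p\in A_s(w_k)$, choose $Y$ with law $\mu\in\mathcal M_k(p)$ and take $\eta=s(Y-E[Y])$ in (2.2). We get
$$w_{k-1}(p)\le w_k(p)+\frac s2\operatorname{Var}(\mu)-g_k(p)-s\operatorname{Var}(\mu).$$
Together with the last assertion of Proposition 2.3, this shows that, for every $p$,
$$w_{k-1}(p)\le w_k(p)-g_k(p)-\tfrac12\underline\sigma_k^2s_k(p).$$
Summing over $k$ and using (3.1), we obtain $\sum_k\underline\sigma_k^2s_k(p)\le|p|^2+r^2\le2r^2$ on $B_r$. Hence, by (3.2),
$$\sum_{k=1}^n\frac{\underline\sigma_k^2}{L_k+3r}\le2(d+1)r.$$
Since $2(d+1)r\ge3r$, comparison with (1.3) yields $\Delta_n\le2(d+1)r$. Let $r\downarrow D_n$. $\square$

For identically distributed vectors we drop the index $k$ from $\Theta_k,g_k,\mathcal M_k,R_k$ and $\underline\sigma_k$. In this case the dimension disappears from the limit.

**Theorem 3.2.** *Let $\{X_k\}_{k\ge1}\subset L^2(\Omega;\mathbb R^d)$ be independent and identically distributed, and set*
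$$\ell=\liminf_{n\to\infty}\frac n{\log n}\hat{\mathbb E}[\rho_\Theta(S_n/n)].$$

1. *For almost every unit vector $q$, every $\mu\in\mathcal M(q)$ with $\operatorname{Var}(\mu)>0$ satisfies $\ell\ge\operatorname{Var}(\mu)/(2\Lambda(q))$.*
2. *We have $\kappa(\Theta)\ge1/R$. Consequently, (1.2) holds if $\underline\sigma>0$.*

**Proof.** (1) Take $\varphi=\rho_{n\Theta}$ in (2.1), and set $E_n=\hat{\mathbb E}[\rho_{n\Theta}(S_n)]$ and $u_k=kg-w_k$. On $B_1$ we have $w_n=ng$, so Proposition 2.3 gives
$$0=u_n\le u_{n-1}\le\dots\le u_0\le E_n\quad\text{on }B_1.$$

Let $\mathcal N$ be the countable set of centered laws with finitely many atoms, whose atoms and weights are all rational. Fix $\nu\in\mathcal N$, let $\xi$ have law $\nu$, and define
$$c_\nu(p)=\sup E[\langle\xi,Y\rangle].$$
The supremum is over all couplings of $\xi$ with a vector $Y$ whose law is in $\mathcal M(p)$. The function $c_\nu$ is bounded. It is upper semicontinuous, because $\mathcal M$ is weakly compact and uniformly integrable. Taking $\eta=\xi/k$ in (2.2), we get
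$$u_{k-1}(y)\ge E[u_k(y+\xi/k)]+\frac{c_\nu(y)}k-k\big(E[g(y+\xi/k)]-g(y)\big)\tag{3.3}$$
whenever $|y|+\|\xi\|_\infty/k\le1$.

Fix $p$ and $\varepsilon>0$ with $|p|+\varepsilon<1$. A tilde will denote convolution with a standard smooth mollifier supported in $B_\varepsilon$. Suppose that
$$0<a<\tilde c_\nu(p)-\tfrac12E[\langle\nabla^2\tilde g(p)\xi,\xi\rangle].$$
Convolve (3.3) with the mollifier and apply Taylor's formula to $\tilde g$. We find $\gamma>0$, independent of $n$, such that for every large $N$, also independent of $n$,
$$\tilde u_{k-1}(y)\ge E[\tilde u_k(y+\xi/k)]+\frac ak\qquad(|y-p|\le\gamma,\ N<k\le n).\tag{3.4}$$
We choose $\gamma$ and $N$ so that $|p|+\varepsilon+\gamma+\|\xi\|_\infty/N<1$.

Let $\xi_k$ be classically independent copies of $\xi$. Define a martingale by
$$y_N=p,\qquad y_k=y_{k-1}+\frac{\xi_k}k\mathbf 1_{\{|y_{k-1}-p|\le\gamma\}}.$$
Then $E[|y_k-p|^2]\le E[|\xi|^2]/N$. Use (3.4) on the event $\{|y_{k-1}-p|\le\gamma\}$, and use $\tilde u_{k-1}\ge\tilde u_k$ on its complement. By Chebyshev's inequality,
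$$E_n\ge\tilde u_N(p)\ge a\Big(1-\frac{E[|\xi|^2]}{N\gamma^2}\Big)\sum_{k=N+1}^n\frac1k.$$
Divide by $\log n$, let $n\to\infty$, and then let $N\to\infty$. Thus $\ell\ge a$. Since also $\ell\ge0$, we have proved
$$\ell\ge\tilde c_\nu(p)-\tfrac12E[\langle\nabla^2\tilde g(p)\xi,\xi\rangle].$$

Almost every $p$ with $|p|<1$ is a Lebesgue point of every $c_\nu$ and a point of second order expansion of $g$. At such a point, $\tilde c_\nu(p)\to c_\nu(p)$ as $\varepsilon\to0$. Also $\nabla^2\tilde g(p)\to\nabla^2g(p)$, since the Taylor remainder is $o(\varepsilon^2)$ and the Hessian of the mollifier has $L^1$ norm $O(\varepsilon^{-2})$. Hence
$$\ell\ge c_\nu(p)-\tfrac12\|\nabla^2g(p)\|E[|\xi|^2]\quad\text{for all }\nu\in\mathcal N.$$

Let $Y$ have law $\mu\in\mathcal M(p)$ on an atomless probability space, and let $s>0$. Approximating $s(Y-E[Y])$ in $L^2$ by vectors $\xi$ with laws in $\mathcal N$, we obtain
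$$\ell\ge\Big(s-\frac{s^2}2\|\nabla^2g(p)\|\Big)\operatorname{Var}(\mu).$$
For almost every unit vector $q$, this applies to $p=tq$ for almost every $t\in(0,1)$. We have $\mathcal M(tq)=\mathcal M(q)$ and $\|\nabla^2g(tq)\|=\Lambda(q)/t$. Letting $t\uparrow1$ and optimizing over $s$ proves (1).

(2) All subgradients of $g$ lie in $\Theta$, so Proposition 2.4 applies with $b=R$, $\beta=0$ and $r=1$. For $s<1/R$, the set $A_s(g)\cap B_1$ therefore has positive volume. At almost every point $p$ of this set,
$$\Lambda(p/|p|)=|p|\,\|\nabla^2g(p)\|\le1/s.$$
Thus $\kappa(\Theta)\ge s$, and we let $s\uparrow1/R$. Finally, (1.2) follows from (1), since $\mathcal M(q)$ is nonempty and $\operatorname{Var}\ge\underline\sigma^2$ on it. $\square$

Even when $\underline\sigma=0$, a faster rate requires a strong degeneracy.

**Corollary 3.3.** *If $\ell=0$ in Theorem 3.2, then $\mathcal M$ contains the point mass at every extreme point of $\Theta$.*

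**Proof.** The set $Z$ of points whose point mass belongs to $\mathcal M$ is a compact subset of $\Theta$. By Theorem 3.2(1), its support function equals $g$ in almost every direction, and hence everywhere. So $\Theta$ is the convex hull of $Z$, and $Z$ contains its extreme points. $\square$

We now construct examples. Given nonempty compact sets $\Gamma_k\subset\mathbb R^d\times\mathbb R^d$, let $\{X_k\}$ be independent with
$$\hat{\mathbb E}[\psi(X_k)]=\max_{(\theta,v)\in\Gamma_k}\frac{\psi(\theta+v)+\psi(\theta-v)}2.\tag{3.5}$$
The product construction in [11] realizes these vectors as the coordinates of a product of compact balls. The resulting expectation is regular by Dini's theorem.

Testing (3.5) with linear functions shows that $\Theta_k$ is the convex hull of the first components of $\Gamma_k$. Also,
$$\underline\sigma_k^2=\inf_y\big(-\hat{\mathbb E}[-|X_k-y|^2]\big)=\min_{(\theta,v)\in\Gamma_k}|v|^2.$$

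**Proposition 3.4.** *In the model (3.5), let $\Phi_0,\dots,\Phi_n$ be Lipschitz functions with $\rho_{K_n}\le(\Phi_n+b)^+$ for a constant $b$. Let $\lambda>0$ and $\alpha_k\ge0$. Suppose that for each $k$, $x$ and $(\theta,v)\in\Gamma_k$, there is $\zeta\in\mathbb R$ such that, for both signs,*
$$\Phi_k(x+\theta\pm v)\le\Phi_{k-1}(x)+\alpha_k\pm\zeta-\lambda\zeta^2/2.$$
*Then $D_n\le\big(b+\Phi_0(0)+\sum_k\alpha_k\big)^++1/\lambda$.*

**Proof.** Set $T=\Phi_n(S_n)-\Phi_0(0)-\sum_k\alpha_k$. Since $\cosh t\le e^{t^2/2}$, the recursion (2.1) gives $\hat{\mathbb E}[e^{\lambda T}]\le1$. As $(t^+)^2\le e^t$, we get $\hat{\mathbb E}[(T^+)^2]\le\lambda^{-2}$. Minkowski's inequality finishes the proof. $\square$

In the first example, the mean sets are balls and the noise is tangential.

**Theorem 3.5.** *Let $d\ge2$ and $R_k,\sigma_k>0$. In (3.5), take*
$$\Gamma_k=\{(R_kq,\sigma_ke):|q|=|e|=1,\ \langle q,e\rangle=0\}.$$
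*Then $\Theta_k=B_{R_k}$, $\underline\sigma_k=\sigma_k$ and $D_n\le\Delta_n+\max_{k\le n}\sigma_k^2/R_k$. If $R_k=R$ and $\sigma_k=\sigma$ for all $k$, then for every $n$,*
$$D_n\le3\Delta_n\qquad\text{and}\qquad D_n\le\frac{\sigma^2}{2R}(\log n+3).$$

**Proof.** Fix $\delta>0$, put $L_0=0$, and define the $1$-Lipschitz functions
$$\Phi_k(x)=\min_{a\ge\delta+L_k}\Big(\frac{|x|^2}{2a}+\frac a2\Big)-\delta-L_k.$$
Then $\Phi_0(0)=-\delta/2$ and $\rho_{K_n}\le(\Phi_n+\delta)^+$.

Let $a$ attain the minimum in $\Phi_{k-1}(x)$. Set $z=x/a-q$ and $t=a/(a+R_k)\le1$. Expanding the square gives
$$\frac{|x+R_kq\pm\sigma_ke|^2}{a+R_k}=\frac{|x|^2}a+R_k-tR_k|z|^2\pm2t\sigma_k\langle z,e\rangle+\frac{\sigma_k^2}{a+R_k}.$$
Since $a+R_k$ is admissible in the definition of $\Phi_k$,
$$\Phi_k(x+R_kq\pm\sigma_ke)\le\Phi_{k-1}(x)+\frac{\sigma_k^2}{2(\delta+L_k)}\pm t\sigma_k\langle z,e\rangle-\frac{tR_k}2|z|^2.$$
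Proposition 3.4 applies with $\zeta=t\sigma_k\langle z,e\rangle$ and $\lambda=\min_{k\le n}R_k/\sigma_k^2$. It yields
$$D_n\le\frac\delta2+\frac12\sum_{k=1}^n\frac{\sigma_k^2}{\delta+L_k}+\max_{k\le n}\frac{\sigma_k^2}{R_k}.$$
The choice $\delta=\Delta_n$ gives the first bound. In the constant case, letting $\delta\downarrow0$ gives the last one.

It remains to prove $D_n\le3\Delta_n$ in the constant case. If $\sigma^2\le2R\Delta_n$, this follows from the first bound. Otherwise (1.3) gives
$$n\sigma^2\le\Delta_n(\Delta_n+nR)\le\Delta_n^2+n\sigma^2/2,$$
so $n\sigma^2\le2\Delta_n^2$. Adding $\theta$ to the point of $K_{k-1}$ nearest to $x$ shows that
$$\tfrac12\sum_\pm\rho_{K_k}^2(x+\theta\pm v)\le\rho_{K_{k-1}}^2(x)+\sigma^2\quad\text{for }(\theta,v)\in\Gamma_k.$$
Hence $D_n^2\le n\sigma^2\le2\Delta_n^2$. $\square$

Next, let $d\ge2$ and fix finitely many smooth bodies, labelled $1,\dots,m$. For body $j$, fix a smooth function $a^{(j)}\ge1/\Lambda^{(j)}$ on the unit sphere. Choose labels $j(1),j(2),\dots$, and let $g_k,\Lambda_k,a_k$ be the functions belonging to body $j(k)$. In (3.5), take
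$$\Gamma_k=\{(\nabla g_k(q),v):|q|=|v|=1,\ \nabla^2g_k(q)v=\Lambda_k(q)v\}.\tag{3.6}$$
Then $\Theta_k$ is body $j(k)$ and $\underline\sigma_k=1$. Also $v\perp q$ in (3.6), since $\nabla^2g_k(q)q=0$.

**Proposition 3.6.** *Let $N_k=\#\{i\le k:j(i)\ne j(k)\}$. In the model (3.6),*
$$D_n\le\frac12\max_{|q|=1}\sum_{k=1}^n\frac{a_k(q)}k+C\Big(1+\sum_{k=1}^n\frac{N_k}{k^2}\Big),$$
*where $C$ depends only on the $m$ bodies and the functions $a^{(j)}$.*

**Proof.** Choose $c>0$ such that $\nabla^2g_k(q)\ge2cI$ on $q^\perp$ for all $k$ and all unit $q$. Extend $a_k$ to be positively homogeneous of degree one. Set
$$f_k(p)=g_k(p)+\frac c2(1-|p|)^2,\qquad b_k=\frac{a_k}{2k}\mathbf 1_{\{k\ge k_0\}}.$$
We have $f_k-c|p|^2/2=g_k-c|p|+c/2$. So $f_k$ is $c$-strongly convex, and so is $f_k+b_k$ if $k_0$ is a large enough constant. On the unit sphere, $f_k$ and $g_k$ have the same values and gradients. Hence
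$$\langle p,\nabla g_k(q)\rangle\le f_k(p)-\frac c2|p-q|^2\qquad(|q|=1).\tag{3.7}$$
Define
$$W_k=\sum_{i\le k}(f_i+b_i),\qquad \Phi_k(x)=\max_{|p|\le1}\{\langle p,x\rangle-W_k(p)\}.$$
Then $\Phi_0(0)=0$, and $\rho_{K_n}\le(\Phi_n+b)^+$ with $b=\max_{|q|=1}\sum_{k\le n}b_k(q)$.

Fix $x$ and a pair $(\nabla g_k(q),v)\in\Gamma_k$. Put $y=x+\nabla g_k(q)$. Let $p$ and $p+z$ attain the maxima in $\Phi_k(y)$ and $\Phi_k(y\pm v)$, respectively. Then
$$0\le T:=\Phi_k(y\pm v)-\Phi_k(y)\mp\langle p,v\rangle=\pm\langle z,v\rangle-Q,$$
where $Q=W_k(p+z)-W_k(p)-\langle y,z\rangle$. Strong convexity and the optimality of $p$ give $Q\ge ck|z|^2/2$. Therefore $|z|\le2/(ck)$ and $T\le1/(2ck)$.

Set $\varepsilon=|p-q|+(1+\log k+N_k)/k$. We claim that
$$T\le b_k(p)+C\varepsilon/k.\tag{3.8}$$
If $\varepsilon$ exceeds a fixed small constant, this follows from $T\le1/(2ck)$.

Otherwise $k\ge k_0$, and the segment $[p,p+z]$ lies within distance $C\varepsilon\le1/2$ of $q$. On this segment, $\nabla^2W_k$ differs from $k\nabla^2f_k(q)$ by at most $Ck\varepsilon$ in norm. The matrix $\nabla^2f_k(q)=\nabla^2g_k(q)+cqq^T$ dominates both $cI$ and $\Lambda_k(q)vv^T$. Taylor's formula and the optimality condition $\langle\nabla W_k(p)-y,z\rangle\ge0$ now give
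$$Q\ge\frac k2(1-C\varepsilon)\Lambda_k(q)\langle z,v\rangle^2.$$
Thus $T\le[2k(1-C\varepsilon)\Lambda_k(q)]^{-1}$. Since $1/\Lambda_k(q)\le a_k(q)\le a_k(p)+C\varepsilon$, (3.8) follows.

By (3.7), $\Phi_k(y)\le\Phi_{k-1}(x)-b_k(p)-c|p-q|^2/2$. Combine this with (3.8), and use $\langle q,v\rangle=0$ and $C|p-q|/k\le c|p-q|^2/4+C'/k^2$. We obtain
$$\Phi_k(y\pm v)\le\Phi_{k-1}(x)+C\frac{1+\log k+N_k}{k^2}\pm\langle p-q,v\rangle-\frac c4|p-q|^2.$$
Apply Proposition 3.4 with $\zeta=\langle p-q,v\rangle$ and $\lambda=c/2$. $\square$

This gives the sharpness of both the curvature constant and the dimension factor.

**Theorem 3.7.** *Let $d\ge2$.*

1. *For every smooth body $\Theta$ and every $\sigma>0$, there is a bounded, independent and identically distributed sequence with mean set $\Theta$ and lower variance $\sigma^2$ such that*
$$\lim_{n\to\infty}\frac{\hat{\mathbb E}[\rho_{n\Theta}(S_n)]}{\log n}=\lim_{n\to\infty}\frac{D_n}{\log n}=\frac{\sigma^2\kappa(\Theta)}2.$$
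2. *There is a bounded independent sequence with $R_k=\underline\sigma_k=1$ for all $k$ such that*
$$\limsup_{n\to\infty}\frac{D_n}{\Delta_n}=\limsup_{n\to\infty}\frac{D_n}{\log n}\le\frac{13}d.$$

**Proof.** (1) Apply Proposition 3.6 to the single body $\Theta/\sigma$, with the constant function $a^{(1)}=\sigma\kappa(\Theta)$, and multiply the vectors by $\sigma$. This gives $D_n\le\frac12\sigma^2\kappa(\Theta)\log n+C$. Theorem 3.2 gives the matching lower bound.

(2) We rotate a slightly rounded cube. Its support function is
$$g(p)=\frac1{\sqrt{d+1/d}}\sum_{i=1}^d\sqrt{p_i^2+d^{-3}|p|^2}.$$
As a sum of ellipsoids, it is a smooth body. It is symmetric, and the Cauchy–Schwarz inequality gives $g(p)\le|p|$, with equality on the diagonal. So its circumradius is $1$.

For a unit vector $q$, choose $i$ minimizing $|q_i|$ and set $t=|q_i|$. Let $v$ be the unit vector along the projection of the $i$-th coordinate vector onto $q^\perp$. The second derivative of $\sqrt{p_i^2+d^{-3}|p|^2}$ at $q$ in the direction $v$ is $d^{-3}(1+d^{-3})(t^2+d^{-3})^{-3/2}$. The other summands are convex, so
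$$\frac1{\Lambda(q)}\le\frac{\sqrt2}d(1+d^3t^2)^{3/2}\le\frac2d(1+d^{9/2}t^3).$$

Take $q=G/|G|$ with $G$ standard Gaussian, so that $q$ is uniform and independent of $|G|$. Log-concavity of the Gaussian tail gives $P(|G_1|>y)\le e^{-y\sqrt{2/\pi}}$. Therefore
$$E[t^3]=\frac{E[\min_i|G_i|^3]}{E[|G|^3]}\le6(\pi/2)^{3/2}d^{-9/2}<12d^{-9/2}.$$
Thus the spherical mean of $1/\Lambda$ is less than $26/d$.

Choose a smooth function $a\ge1/\Lambda$ whose mean is still less than $26/d$. By approximating Haar measure and using the uniform continuity of $a$, we find rotations $U_1,\dots,U_m$ such that
$$\frac1m\sum_{j=1}^ma(U_jq)\le\frac{26}d\quad\text{for every unit }q.$$
Let body $j$ have support function $g\circ U_j$, and put $a^{(j)}=a\circ U_j$. Set $n_l=\lceil e^{l^2}\rceil$ for $l\ge0$. Take $j(k)\equiv l\pmod m$ on the block $n_{l-1}\le k<n_l$.

On block $l$, the sum of $1/k$ is $2l+O(1)$. The sum of $N_k/k^2$ there is at most $2$, because $N_k\le n_{l-1}$. There are $O(\sqrt{\log n})$ blocks up to time $n$. Hence each label $j$ satisfies
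$$\sum_{k\le n,\ j(k)=j}\frac1k=\frac{\log n}m+O(\sqrt{\log n}).$$
Proposition 3.6 now gives $D_n\le(13/d)\log n+O(\sqrt{\log n})$. Since $\Delta_n\sim\log n$, the proof is complete. $\square$

**Remark 3.8.** Suppose that the $X_k$ are independent and identically distributed, $\underline\sigma>0$, and $\Theta$ is a polytope. Choose $Y$ with law in $\mathcal M$ and mean at a vertex. The normal cone at that vertex has nonempty interior, so it contains a unit vector $p$ with $\operatorname{Var}\langle p,Y\rangle>0$. By (2.1) and the classical central limit theorem,
$$\liminf_{n\to\infty}n\hat{\mathbb E}[\rho_\Theta^2(S_n/n)]\ge\tfrac12\operatorname{Var}\langle p,Y\rangle>0.$$
The faster rates above therefore occur only outside the polytope setting of [5].

**Remark 3.9.** Li and Hu also bound $\inf_\xi\hat{\mathbb E}[|S_n/n-\xi|^2]$, where $\xi$ ranges over the $\Theta$-valued elements of $L^2(\Omega;\mathbb R^d)$. The nearest point map onto $\Theta$ is Lipschitz, so this infimum equals $D_n^2/n^2$. All our results thus apply to that inequality as well. We have not decided whether, for identically distributed vectors, Theorem 3.1 holds for all $n$ with a constant independent of $d$.
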